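# On wavelet thresholding and the integrated squared error in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated squared error of the hard thresholded wavelet density estimator is shown to satisfy the central limit theorem and an exact law of the iterated logarithm. The density is any density on $[0,1]$ bounded away from zero and infinity, the wavelets have compact support and bounded variation, the resolutions range from $n^a$ to $n^b$, $0<a\le b<1$, and the threshold is $\kappa\sqrt{(\log n)/n}$. The constant $2$ in the classical norming $\sqrt{2\log\log n}$ has to be replaced by $4$ when $\kappa$ is below an explicit critical value, and by a number in $[2,3]$ when $\kappa$ is above it. Every number in $[2,3]$ occurs.

*Keywords:* Wavelet thresholding; Integrated squared error; Central limit theorem; Law of the iterated logarithm

## 1. Introduction

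Wavelet density estimators are of two kinds, the linear or projection estimators and the thresholded estimators of Donoho et al. (1996), which adapt to unknown smoothness. For linear estimators $f_n$ of a density $f$, the fluctuations of
$$I_n:=\|f_n-f\|_2^2-E\|f_n-f\|_2^2$$
are well understood. Following the work of Hall (1984) and of Giné and Mason (2004) on convolution kernels, Zhang and Zheng (1999) proved the central limit theorem (CLT) for wavelet projections and Lu (2013) proved the law of the iterated logarithm (LIL). Giné and Madych (2014), noting that the bias cancels from $I_n$ by orthogonality, showed that $f\in L^p$ for some $p>2$ suffices for both. These laws have the classical form
$$\limsup_{n\to\infty}\ \pm\frac{I_n}{\sqrt{L\operatorname{Var}(I_n)\log\log n}}=1\quad\text{a.s.},\tag{1}$$
with $L=2$.

For thresholded estimators, Hall and Patil (1995) computed the mean of the integrated squared error, and Giné and Nickl (2009) obtained uniform limit theorems. In Gaussian regression, asymptotic normality is known for estimates of the risk (Markin, 2009; Shestakov, 2010) and for the difference between the loss and its estimate (Genovese and Wasserman, 2005). We know of no CLT or LIL for $I_n$ in thresholded density estimation. Here the bias does not cancel. A coefficient $\beta$ with empirical value $\hat\beta$, thresholded at $\tau$, contributes
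$$(\hat\beta-\beta)^2\,1\{|\hat\beta|>\tau\}+\beta^2\,1\{|\hat\beta|\le\tau\}\tag{2}$$
to the error, so $I_n$ is a discontinuous function of many dependent coefficients and not a quadratic form.

We prove both limit theorems for this statistic, with no smoothness assumption on $f$. We assume that $f$ is bounded away from $0$ and $\infty$ on $[0,1]$, that the wavelets have compact support and bounded variation, and that the levels with $2^j$ between $n^a$ and $n^b$, $0<a\le b<1$, are thresholded at $\kappa\sqrt{(\log n)/n}$. Then the CLT holds with a polynomial rate for every $\kappa>0$ (Theorem 1). The law (1) holds as well, *but in general not with $L=2$*. One always has $2\le L\le4$, and there is an explicit $\kappa_c\ge0$ such that
$$L=4\ \text{ if }\kappa<\kappa_c,\qquad 2\le L\le 3\ \text{ if }\kappa>\kappa_c$$
(Theorems 2 and 3). All the values in $[2,3]$ occur (Corollary 2).

Nonclassical constants appear already for the simplest densities. Take the Haar basis, $a<1/3<b$, and a positive density $f\in C^2[0,1]$ that is not affine. Then $\kappa_c^2=2\|f\|_\infty(b-1/3)$ and $L=3$ for all $\kappa>\kappa_c$. For $f(x)=x+1/2$, on the other hand, $L=2$ for all $\kappa>\kappa_c$ (Corollary 1).

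The three integers can be explained as follows. If $I_n$ decorrelates when $\log n$ increases by $(\log n)^{-q}$, then about $(\log n)^{1+q}$ independent trials have been made by time $n$, and $L=2+2q$. For the linear part of the estimator, $q=0$. A true coefficient passes through the threshold at a speed that corresponds to $q=1/2$, and an exceedance due to noise has a lifetime that corresponds to $q=1$. A related mechanism, with constant $2+2q$, was found by Buraczewski et al. (2023) for sums of independent monotone indicators; see also Iksanov and Kotelnikova (2023). Their theorems do not apply to the dependent terms (2).

Section 2 studies a Gaussian version of $I_n$, and Section 3 compares it with $I_n$. Section 4 proves the CLT and reduces the LIL to the expected maximum of a Gaussian sequence, which is estimated in Section 5.

## 2. Some properties of thresholded Gaussian coefficients

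Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $[0,1]$. We assume throughout that:

(a) $0<m\le f\le M:=\|f\|_\infty<\infty$ a.e.;

(b) $\phi$ and $\psi$ are an orthonormal scaling function and its wavelet, both with compact support and bounded variation;

(c) $j_0=\lfloor a\log_2n\rfloor$, $j_1=\lfloor b\log_2n\rfloor$ and $\tau_n=\kappa\sqrt{(\log n)/n}$, where $0<a\le b<1$ and $\kappa>0$.

The Haar system and the $C^1$ Daubechies wavelets satisfy (b). Regard $[0,1]$ as a circle and let $\phi_{jk},\psi_{jk}$, $0\le k<2^j$, be the periodized wavelets (Daubechies, 1992, Section 9.3). Put $\beta_{jk}=\int\psi_{jk}f$, $\hat\beta_{jk}=n^{-1}\sum_{i\le n}\psi_{jk}(X_i)$ and $\hat\alpha_{jk}=n^{-1}\sum_{i\le n}\phi_{jk}(X_i)$. The estimator is
$$f_n=\sum_k\hat\alpha_{j_0k}\phi_{j_0k}+\sum_{j_0\le j<j_1}\sum_k\hat\beta_{jk}1\{|\hat\beta_{jk}|>\tau_n\}\psi_{jk}.$$

Denote the $2^{j_1}$ orthonormal functions in this formula, scaling functions included, by $\psi_\lambda$, $\lambda\in\Lambda_n$. A function of level $j$ is supported by a closed arc $A_\lambda$ of length $\asymp2^{-j}$, and the arcs of each level have bounded overlap. Set
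$$\beta_\lambda=\int\psi_\lambda f,\qquad s_\lambda^2=\int\psi_\lambda^2f\in[m,M],\qquad \theta=\theta_{n\lambda}=\sqrt n\,\beta_\lambda,\qquad T=T_n=\kappa\sqrt{\log n}.$$
Let $g_{n\lambda}(z)=z^2$ for a scaling function, and
$$g_{n\lambda}(z)=(z^2-\theta^2)1\{|\theta+z|>T\}+\theta^21\{|\theta|>T\}$$
for a wavelet. Then $|g_{n\lambda}(z)|\le(T+|z|)^2$. By (2), $nI_n$ equals $\sum_\lambda g_{n\lambda}(\sqrt n(\hat\beta_\lambda-\beta_\lambda))$ up to an additive constant.

The letter $t$ runs through the large powers of $2$, and $n,n'$ belong to the block
$$B_t=\{n:t/2<\log n\le t\}.$$
We write $h=|\log(n/n')|$, and primes mark quantities attached to $n'$. A *stage* is a maximal subset of $B_t$ on which $(j_0,j_1)$ is constant. On the scale of $\log n$, stages have bounded length and a unit interval meets boundedly many of them. The constants $c,C>0$ may change from line to line and may depend on the objects in (a)–(c). We write $x\lesssim y$ for $x\le t^Cy$.

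Let $W_l(\chi)$, $l\ge0$, $\chi\in L^2$, be the centered Gaussian process with covariance $\min(l,l')\int\chi\chi'f$. Define
$$\xi_{n\lambda}=n^{-1/2}W_n(\psi_\lambda),\qquad y_{n\lambda}=g_{n\lambda}(\xi_{n\lambda}),\qquad H_n=\sum_{\lambda\in\Lambda_n}y_{n\lambda},\qquad V_n=\operatorname{Var}H_n.$$
Put $w_{n\lambda}=1$ for a scaling function and $w_{n\lambda}=\Pr\{|\theta+\xi_{n\lambda}|>T\}$ for a wavelet, and let
$$N_n=\sum_{\lambda\in\Lambda_n}w_{n\lambda},\qquad D_n=2^{j_0}+\#\{(j,k):j_0\le j<j_1,\ |\beta_{jk}|>\tau_n\}.$$
Note that $w_{n\lambda}\ge e^{-Ct}$ and $e^{ct}\le D_n\le2N_n$.

**Lemma 1.** *Let $\Lambda\subset\Lambda_n$, and for each $\lambda\in\Lambda$ let $v_\lambda$ be a square integrable function of finitely many of the variables $\xi_{l\lambda}$, $l\ge1$. Then*
$$\varrho_-\sum_\lambda\operatorname{Var}v_\lambda\le\operatorname{Var}\sum_\lambda v_\lambda\le\varrho_+\sum_\lambda\operatorname{Var}v_\lambda,$$
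*where $\varrho_\pm\in[m/M,M/m]$ are the extreme eigenvalues of the matrix $\varrho_{\lambda\lambda'}=(s_\lambda s_{\lambda'})^{-1}\int\psi_\lambda\psi_{\lambda'}f$, $\lambda,\lambda'\in\Lambda$.*

**Proof.** The bounds on $\varrho_\pm$ follow from (a) and orthonormality. The covariance of the array $\xi_{l\lambda}/s_\lambda$ is a tensor product. Hence $v_\lambda$ is a function of the $\lambda$-th coordinates of finitely many independent $N(0,\varrho)$ vectors. If $a_{\lambda\alpha}$ are its coefficients in the orthonormal Hermite basis, then
$$\operatorname{Var}\sum_\lambda v_\lambda=\sum_{|\alpha|\ge1}\sum_{\lambda,\lambda'}a_{\lambda\alpha}a_{\lambda'\alpha}\,\varrho_{\lambda\lambda'}^{|\alpha|}.$$
By Schur's product theorem, applied to $\varrho-\varrho_-I$ and to $\varrho_+I-\varrho$, every entrywise power of $\varrho$ has its spectrum in $[\varrho_-,\varrho_+]$. $\square$

Next we consider a single coefficient. Let $\gamma_{u,\theta}(z)=(z^2-\theta^2)1\{z>u\}$. For a wavelet with $\theta\ge0$ we have, a.e.,
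$$g_{n\lambda}(z)=\begin{cases}\gamma_{T-\theta,\theta}(z)+\gamma_{T+\theta,\theta}(-z),&\theta\le T,\\ z^2-\gamma_{\theta-T,\theta}(-z)+\gamma_{T+\theta,\theta}(-z),&\theta>T.\end{cases}\tag{3}$$
The case $\theta<0$ is symmetric. Either formula remains valid in the other range up to an additive constant. We call the two $\gamma$ terms, evaluated at $z=\xi_{n\lambda}$, the *tails* of $\lambda$. Their *heights* are $u=\big||\theta|-T\big|$ and $u=|\theta|+T$.

**Lemma 2.** *Let $\xi$ be $N(0,s^2)$ with $m\le s^2\le M$. Let $u\ge-1$, $\bar u=u+2$ and $J=1+|u^2-\theta^2|$.*

(i) *$E(|\xi^2-\theta^2|^p\mid\xi>u)\asymp J^p$ for $p=2,4$.*

(ii) *Let $\xi'$ have the law of $\xi$ and be jointly normal with it, with correlation $e^{-h/2}$. If $u'\ge-1$, $\delta$ is small enough, and*
$$h\bar u^2\le\delta,\qquad \bar u|u-u'|\le\delta,\qquad|\theta^2-\theta'^2|\le\delta J,$$
*then $E(\gamma_{u,\theta}(\xi)-\gamma_{u',\theta'}(\xi'))^2\le C\delta^{1/8}E\gamma_{u,\theta}^2(\xi)$.*

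**Proof.** Given $A=\{\xi>u\}$, the variable $\zeta=\bar u(\xi-u)$ has a density that is at least $c$ on $[0,1]$ and at most $Ce^{-cx}$ at every $x>0$. Moreover,
$$q:=\xi^2-\theta^2=(u^2-\theta^2)+2(u/\bar u)\zeta+\zeta^2/\bar u^2,\qquad |u|/\bar u+\bar u^{-2}\asymp1.$$
So (i) follows from the equivalence of norms on quadratic polynomials.

Let $A'$ and $q'$ be the primed analogues of $A$ and $q$. The difference in (ii) is
$$(q-q')1_{A\cap A'}+q1_{A\setminus A'}-q'1_{A'\setminus A}.$$
Conditionally on $A$, we have $\|\xi\|_4\le C\bar u$ and $\|\xi'-\xi\|_4\le C(h\bar u+\sqrt h)\le C\sqrt\delta/\bar u$. Hence, still conditionally, $\|q-q'\|_2\le C\sqrt\delta J$. Also
$$\Pr\{\xi'\le u'\mid A\}\le\Pr\{\zeta\le2\delta^{1/4}\mid A\}+\Pr\{\bar u|\xi'-\xi|>\delta^{1/4}\mid A\}\le C\delta^{1/4}.$$
By (i) and the Cauchy–Schwarz inequality, the first two terms have second moments at most $C\delta^{1/8}J^2\Pr(A)$. The third is treated like the second, since $J'\asymp J$, $\bar u'\asymp\bar u$ and $\Pr(A')\asymp\Pr(A)$. $\square$

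For a tail $\gamma$ of height $u$ we have $J=1+T\big|T\mp2|\theta|\big|$ and $|\theta|\le T+u$. Therefore
$$E\gamma^2\asymp J^2\Pr\{\xi_{n\lambda}>u\}\le Ct^2e^{-u^2/(4M)}.\tag{4}$$
Let $\Theta_n(R)$ be the sum of $E\gamma^2$ over all the tails of height greater than $R$.

**Lemma 3.** (i) *$\operatorname{Var}y_{n\lambda}\asymp w_{n\lambda}+\sum E\gamma^2$, the sum being over the tails of $\lambda$. In particular $V_n\ge cN_n$.*

(ii) *Let $1\le R\le C\sqrt t$. If $n,n'$ are in the same stage and $h\le(R\sqrt t\log t)^{-1}$, then*
$$\operatorname{Var}(H_n-H_{n'})\le o(V_n)+C\Theta_n(R)+C\Theta_{n'}(R).$$

**Proof.** (i) The upper bound and the case of scaling functions are clear. If $|\theta|\le T$, then $y_{n\lambda}$ vanishes with probability at least $1/4$, so $\operatorname{Var}y_{n\lambda}\ge Ey_{n\lambda}^2/4$. The two tails have disjoint supports, and (4) applies with $J\ge1$.

If $\theta>T$, conditioning on $0<\xi_{n\lambda}<1$ gives $\operatorname{Var}y_{n\lambda}\ge c$. The first tail $\gamma$ in (3) has $\operatorname{Var}\gamma\ge E\gamma^2/2$, while the other two terms are bounded in $L^2$. This gives the lower bound. The bound on $V_n$ follows from Lemma 1.

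(ii) For each wavelet, use at both $n$ and $n'$ the formula in (3) that is valid at $n$. By Lemma 1 it suffices to add up the variances of the differences of corresponding terms. The squares contribute at most $ChD_n=o(V_n)$.

Corresponding heights satisfy $|u-u'|\le h(2T+u)$. If $u>2R$ then $u'>R$, so such terms contribute at most $C\Theta_n(R)+C\Theta_{n'}(R)$.

If $u\le2R$, the first two hypotheses of Lemma 2(ii) hold with $\delta=C/\log t$. For the third, note that $|\theta^2-\theta'^2|\le Cht$. When $|\theta|\ge2T/3$ we have $J\ge ct$. When $|\theta|<2T/3$ we have $2R\ge u\ge T/3$, so that $ht\le C/\log t$. Thus the third hypothesis holds in both cases, and by (i) these terms contribute $o(V_n)$. $\square$

## 3. Moment and covariance estimates

For $l\ge0$ put
$$Z_{n\lambda}(l)=n^{-1/2}\sum_{i\le l}\psi_\lambda(X_i)-\theta_{n\lambda},\qquad Y_{n\lambda}(l)=g_{n\lambda}(Z_{n\lambda}(l)),\qquad F_n(l)=\sum_{\lambda\in\Lambda_n}Y_{n\lambda}(l).$$
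A bar over a random variable denotes centering, so that $nI_n=\bar F_n(n)$. Let $\Pi$ be a unit rate Poisson process independent of the $X_i$. Write $Y^*_{n\lambda}=Y_{n\lambda}(\Pi_n)$ and $F_n^*=F_n(\Pi_n)$. In estimates of $p$-th moments, the power of $t$ implied by $\lesssim$ may depend on $p$.

The first lemma uses a familiar comparison between empirical and Poisson processes; see Giné et al. (2003).

**Lemma 4.** *Let $l\le l'$ and $\Lambda\subset\Lambda_n$. For $\lambda\in\Lambda$, let $\Delta_\lambda$ be a function of the two point sets $\{X_i\}_{i\le l}\cap A_\lambda$ and $\{X_i\}_{l<i\le l'}\cap A_\lambda$. Let $\Delta_\lambda^*$ be obtained by replacing $l,l'$ by $\Pi_l,\Pi_{l'}$. Then, for $p\ge2$,*
$$\Big\|\sum\bar\Delta_\lambda\Big\|_p+\Big\|\sum\bar\Delta^*_\lambda\Big\|_p\lesssim\Big(\sum E|\Delta_\lambda^*|^2\Big)^{1/2}+\Big(\sum E|\Delta_\lambda^*|^p\Big)^{1/p}.$$

**Proof.** Split $\Lambda$ into $O(t)$ classes, in each of which the arcs are disjoint and their union $A$ has $P(A):=\int_Af\le1/2$. Within a class the $\Delta^*_\lambda$ are independent, and Rosenthal's inequality applies.

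The restriction to $A$ of a sample of size $l\ge1$ has a density with respect to its Poisson counterpart. At a configuration of $k$ points, this density is
$$\Pr\{\Pi_{l(1-P(A))}=l-k\}/\Pr\{\Pi_l=l\}\le C,$$
by Stirling's formula. The same holds for the second, independent, sample. So for each class $E|\sum(\Delta_\lambda-E\Delta^*_\lambda)|^p\le CE|\sum\bar\Delta_\lambda^*|^p$. Recentering at most doubles the norm. $\square$

Say that an event is *overwhelming* if its complement has probability $O(e^{-Kt})$ for every $K$. The variables below have $p$-th moments at most $e^{C_pt}$, and the bounds we prove are at least $e^{-Ct}$. By Hölder's inequality we may therefore ignore the complements of overwhelming events.

By the theorem of Komlós et al. (1975), in the form given in Ethier and Kurtz (1986, Section 7.5), a unit Poisson process can be coupled with a Brownian motion $B$ so that, for $l\ge2$ and $x>0$,
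$$\Pr\Big\{\sup_{v\le l}|\Pi_v-v-B_v|>C\log l+x\Big\}\le Ce^{-cx}.$$
Given $l\le l'\le2e^t$, apply this, after the quantile transformation, to the independent Poisson samples $\{X_i\}_{i\le\Pi_l}$ and $\{X_i\}_{\Pi_l<i\le\Pi_{l'}}$, and integrate by parts. We obtain versions of $W_l$ and $W_{l'}$ such that, for each $\chi$ whose supremum norm and total variation are at most $C2^{j_1/2}$, the event
$$n^{-1/2}\Big|\sum_{i\le\Pi_k}\chi(X_i)-k\int\chi f-W_k(\chi)\Big|\le t^22^{j_1/2}n^{-1/2}\le e^{-ct},\qquad k=l,l',\tag{5}$$
is overwhelming. This coupling is too coarse to be summed over $\lambda$. We use it for only one or two coefficients at a time, by way of the next lemma.

**Lemma 5.** *Let $n,n'$ be in the same stage, $\lambda\in\Lambda_n$, $e^{-t}\le\delta\le t^{-2}$ and $h\le\delta$. There are a constant $k$, equal to $0$ if $n=n'$, and sets $\partial\subset\Omega\subset\mathbb R$ with*
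$$\Pr\{\xi_{n\lambda}\in\Omega\}\lesssim w_{n\lambda},\qquad\Pr\{\xi_{n\lambda}\in\partial\}\lesssim\delta w_{n\lambda},\qquad\operatorname{Leb}(\partial)\lesssim\delta,$$
*such that, whenever $|z|\le t$ and $|z'-z|\le\delta$,*
$$|g_{n\lambda}(z)|\lesssim1_\Omega(z),\qquad|g_{n'\lambda}(z')-g_{n\lambda}(z)-k|\lesssim\delta1_\Omega(z)+1_\partial(z).$$

**Proof.** For a scaling function, or if $|\theta|>3t$, the two values are $z^2$ and $z'^2$. We then take $\Omega=\mathbb R$, $\partial=\emptyset$ and $k=0$. Otherwise take
$$\partial=\{z:\big||\theta+z|-T\big|\le5t\delta\},\qquad k=\theta'^2\big(1\{|\theta'|>T'\}-1\{|\theta|>T\}\big).$$
Let $\Omega=\mathbb R$ if $|\theta|>T$, and $\Omega=\{z:|\theta+z|>T\}\cup\partial$ if $|\theta|\le T$. Off $\partial$, the indicators of $|\theta+z|>T$ and $|\theta'+z'|>T'$ agree, which gives the pointwise bounds.

If $|\theta|>T$, the probability bounds hold because $w_{n\lambda}\ge1/2$. If $|\theta|\le T$, they hold because, within distance $5/t$ of a point $u\in[0,2T]$, the density of $\xi_{n\lambda}$ is at most $CT\Pr\{\xi_{n\lambda}>u\}$. $\square$

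The event $|\xi_{n\lambda}|\le t$ is overwhelming. So (5) and Lemma 5 give
$$E|y_{n\lambda}|^p+E|Y^*_{n\lambda}|^p\lesssim w_{n\lambda},\qquad E|Y^*_{n\lambda}-y_{n\lambda}|^p\lesssim e^{-ct}w_{n\lambda},\qquad p\ge1.\tag{6}$$

**Proposition 1.** *Let $n,n'$ be in the same stage.*

(i) *For $p\ge4$, $\|nI_n\|_p\lesssim\sqrt{N_n}$. If $h\le t^{-10}$ and $|l-n'|\le t\sqrt{n'}$, then, with $c$ independent of $p$,*
$$\|\bar F_{n'}(l)-nI_n\|_p\lesssim(h^{1/4}+e^{-ct})\sqrt{N_n}.$$

(ii) *$\|\bar F^*_n-nI_n\|_2\le e^{-ct}\sqrt{N_n}$.*

(iii) *$|\operatorname{Cov}(nI_n,n'I_{n'})-\operatorname{Cov}(H_n,H_{n'})|\le e^{-ct}(N_n+N_{n'})$.*

**Proof.** (i) The first bound follows from Lemma 4 and (6). For the second, note that $|\beta_\lambda|\le C2^{-j_0/2}$. By (5), with overwhelming probability, both $Z_{n\lambda}(\Pi_n)$ and $Z_{n'\lambda}(\Pi_l)$ are within $\delta=t^2\sqrt h+e^{-ct}$ of $\xi_{n\lambda}$. By Lemma 5, the variables $\Delta_\lambda=Y_{n'\lambda}(l)-Y_{n\lambda}(n)-k$ satisfy $E|\Delta^*_\lambda|^q\lesssim\delta w_{n\lambda}$ for $q=2,p$. Lemma 4 now gives the bound $\sqrt{\delta N_n}+N_n^{1/4}$, and $N_n\ge e^{ct}$.

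(ii) Condition on $\Pi_n$ and use (i) with $n'=n$. As $|\Pi_n-n|\le t\sqrt n$ is overwhelming,
$$\|F_n^*-E(F_n^*\mid\Pi_n)-nI_n\|_2\lesssim e^{-ct}\sqrt{N_n}.$$
It remains to bound $E(\bar F^*_n\mid\Pi_n)$.

Let $p_\lambda=P(A_\lambda)$, let $\Pi^\lambda$ be the number of points of the Poisson sample in $A_\lambda$, and put $\zeta_\lambda=(\Pi^\lambda-np_\lambda)/\sqrt{np_\lambda}$. The Charlier polynomials are defined by $\sum_kc_k(x;v)z^k/k!=e^{-vz}(1+z)^x$. They form an orthogonal basis for the Poisson law with mean $v$, with squared norms $k!v^k$. The generating function shows that the conditional expectation of $c_k(\Pi_n;n)$, given the points in $A_\lambda$, is $c_k(\Pi^\lambda;np_\lambda)$. Thus the $k$-th normalized coefficient of $Y_{n\lambda}^*$ with respect to $\Pi_n$ is $p_\lambda^{k/2}$ times its $k$-th normalized coefficient with respect to $\Pi^\lambda$. By Bessel's inequality,
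$$\|E(\bar Y^*_{n\lambda}\mid\Pi_n)\|_2\le\sqrt{p_\lambda}\,|E(Y^*_{n\lambda}\zeta_\lambda)|+p_\lambda\|Y^*_{n\lambda}\|_2.$$

Apply (5) to $\chi=1_{A_\lambda}/\sqrt{p_\lambda}$, use (6), and regress $n^{-1/2}W_n(\chi)$ on $\xi_{n\lambda}$. This gives
$$\Big|E(Y^*_{n\lambda}\zeta_\lambda)-\frac{\beta_\lambda}{s_\lambda^2\sqrt{p_\lambda}}E(\xi_{n\lambda}y_{n\lambda})\Big|\lesssim e^{-ct}\sqrt{w_{n\lambda}}.$$
For a scaling function, or if $|\theta|>3t$, the event $y_{n\lambda}=\xi_{n\lambda}^2$ is overwhelming, so $E(\xi_{n\lambda}y_{n\lambda})$ is negligible. Otherwise $|\beta_\lambda|/\sqrt{p_\lambda}\le Ct\,2^{j_1/2}n^{-1/2}\le e^{-ct}$. In all cases $|E(Y^*_{n\lambda}\zeta_\lambda)|\lesssim e^{-ct}\sqrt{w_{n\lambda}}$. Since $\sum p_\lambda\le Ct$,
$$\|E(\bar F^*_n\mid\Pi_n)\|_2\lesssim e^{-ct}\sum_\lambda\sqrt{p_\lambda w_{n\lambda}}+1\lesssim e^{-ct}\sqrt{N_n}.$$

(iii) By (i) and (ii) we may replace $nI_n$ and $n'I_{n'}$ by $F_n^*$ and $F^*_{n'}$. We compare the covariance of $Y=Y^*_{n\lambda}$ and $Y'=Y^*_{n'\lambda'}$ with that of $y=y_{n\lambda}$ and $y'=y_{n'\lambda'}$. Both vanish if the two arcs are disjoint. If $\lambda=\lambda'$, their difference is $\lesssim e^{-ct}(w_{n\lambda}+w_{n'\lambda})$ by (6).

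Let $\lambda\ne\lambda'$ and suppose, by symmetry, that the level of $\lambda'$ is at least that of $\lambda$. Apply Lemma 5 to each of the two coefficients separately, with $\delta=e^{-ct}$. With overwhelming probability,
$$|YY'-yy'|\lesssim\big(\delta+1_\partial(\xi_{n\lambda})\big)1_{\Omega'}(\xi_{n'\lambda'})+1_{\partial'}(\xi_{n'\lambda'}).$$
Since $|\varrho_{\lambda\lambda'}|\le1-m/M$, the conditional density of $\xi_{n\lambda}$ given $\xi_{n'\lambda'}$ is bounded. Hence $E|YY'-yy'|\lesssim e^{-ct}w_{n'\lambda'}$. By (6), the same bound holds for $|EY\,EY'-Ey\,Ey'|$. Each arc meets only $O(t)$ arcs of the same or a coarser level, so summation proves (iii). $\square$

## 4. The central limit theorem and the law of the iterated logarithm

Let $\sigma_n^2=\operatorname{Var}(nI_n)$ and $U_n=nI_n/\sigma_n$. By Proposition 1(iii) and Lemma 3(i),
$$\sigma_n^2\sim V_n\ge cN_n.\tag{7}$$
Let $(G_n)$ be a centered Gaussian sequence with the same covariance as $(U_n)$.

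**Lemma 6.** *Fix $A>0$ and let $\Gamma\subset B_t$ have at most $t^A$ elements. If the partial derivatives of orders one to three of $\Psi:\mathbb R^\Gamma\to\mathbb R$ are bounded by $K$, then*
$$|E\Psi((U_n)_{n\in\Gamma})-E\Psi((G_n)_{n\in\Gamma})|\le Ke^{-ct}.$$

**Proof.** Let $\varepsilon^2=\max_{n\in B_t}N_n^{-1}\le e^{-ct}$. For each $n\in\Gamma$ and $\lambda\in\Lambda_n$, place a mass $w_{n\lambda}/N_n\le\varepsilon^2$ at the midpoint of $A_\lambda$. The total mass is $|\Gamma|$. So we can cut the circle at $\lesssim1/\varepsilon$ points in such a way that each of the resulting open arcs has mass at most $\varepsilon$.

Delete from the sums $\bar F_n^*/\sigma_n$ the terms whose arcs $A_\lambda$ contain a cut point. There are $\lesssim1/\varepsilon$ of them, so their total mass is $\lesssim\varepsilon$. By Lemma 4, (6) and (7), each sum changes by $\lesssim\sqrt\varepsilon$ in $L^2$.

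What remains is a sum of independent centered vectors $\Xi_i\in\mathbb R^\Gamma$, one for each open arc. Since $\varepsilon N_n\ge1$, Lemma 4 shows that the coordinates of $\Xi_i$ have $L^3$ norms $\lesssim\sqrt\varepsilon$. Thus $\sum_iE|\Xi_i|^3\lesssim\sqrt\varepsilon$. Lindeberg's method replaces $\sum\Xi_i$ by a Gaussian vector with the same covariance, with an error $\lesssim K\sqrt\varepsilon$.

By Proposition 1(ii), $\sum\Xi_i$ is within $e^{-ct}$ of $(U_n)_{n\in\Gamma}$ in $L^2$. In particular, the entries of their covariance matrices differ by $O(e^{-ct})$. Gaussian interpolation between these two matrices completes the proof. $\square$

**Theorem 1.** *Under (a)–(c) there are $c,C>0$ such that, for all large $n$,*
$$\sup_x\Big|\Pr\Big\{I_n\le x\sqrt{\operatorname{Var}I_n}\Big\}-\Phi(x)\Big|\le Cn^{-c},$$
*where $\Phi$ is the standard normal distribution function. Moreover, with $G$ standard normal,*
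$$n^2\operatorname{Var}I_n\asymp\sum_{\lambda\in\Lambda_n}\operatorname{Var}g_{n\lambda}(s_\lambda G).$$
*If $f$ is continuous on $[0,1]$, the ratio of the two sides tends to $1$.*

**Proof.** Apply Lemma 6 with $\Gamma=\{n\}$ to indicators of half-lines smoothed at scale $\eta$. The resulting bound is $C(\eta+\eta^{-3}e^{-ct})$, and we take $\eta=e^{-ct/4}$. The order of the variance follows from (7) and Lemma 1.

Let $f$ be continuous. The $O(t)$ indices whose arcs contain $0$ contribute a variance $O(t^3)=o(V_n)$, and we discard them. Group the others according to the dyadic interval of length $2^{-j_0}$ that contains the midpoint of $A_\lambda$, and split $\sum a_\lambda\psi_\lambda=\sum_iu_i$ accordingly. The $u_i$ are orthogonal, their supports have bounded overlap, and the oscillation of $f$ on each support is $o(1)$ uniformly. Hence
$$\int\Big(\sum a_\lambda\psi_\lambda\Big)^2f=\sum a_\lambda^2s_\lambda^2+o(1)\sum a_\lambda^2.$$
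Thus $\varrho_\pm\to1$ in Lemma 1. $\square$

When $a=b$ the estimator is linear, and for continuous $f$ the sum in Theorem 1 is $2\sum s_\lambda^4\sim2^{j_0+1}\int f^2$, the known variance for projection estimators.

**Lemma 7.** *There are $A>0$, sets $\Gamma_t\subset B_t$ with $|\Gamma_t|\le t^A$, and maps $\pi:B_t\to\Gamma_t$, such that*
$$E\max_{n\in B_t}|U_n-U_{\pi(n)}|+E\max_{n\in B_t}|G_n-G_{\pi(n)}|\le1/t.$$

**Proof.** We have
$$\sigma_n(U_n-U_{n'})=(nI_n-n'I_{n'})+(\sigma_{n'}-\sigma_n)U_{n'},\qquad|\sigma_{n'}-\sigma_n|\le\|nI_n-n'I_{n'}\|_2.$$
Distinct elements of $B_t$ satisfy $h\ge e^{-t}$. So Proposition 1(i) and (7) give $\|U_n-U_{n'}\|_p\lesssim h^c$ within a stage, with $c\in(0,1/4]$ independent of $p$. (For $h>t^{-10}$ this follows from $\|U_n\|_p\lesssim1$.) The same bound then holds for $G$.

Fix $p>2/c$ and interpolate linearly in $\log n$. By the Kolmogorov–Chentsov theorem, the Hölder constant of order $c/2$ of either process on a stage has expectation $\lesssim1$. There are $O(t)$ stages, so it suffices to take in each of them a net whose mesh, in $\log n$, is a large negative power of $t$. $\square$

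Put
$$\mu_t=E\max_{n\in B_t}G_n,\qquad L=\limsup_{t\to\infty}\frac{\mu_t^2}{\log t}.$$

**Theorem 2.** *Under (a)–(c),*
$$\limsup_{n\to\infty}\ \pm\frac{I_n}{\sqrt{\operatorname{Var}(I_n)\log\log n}}=\sqrt L\quad\text{a.s.}$$

**Proof.** Fix $\eta>0$. By Gaussian concentration and Lemma 7,
$$\Pr\Big\{\Big|\max_{n\in\Gamma_t}\pm G_n-\mu_t\Big|>\eta\sqrt{\log t}+1\Big\}\le2t^{-\eta^2/2}.$$
Apply Lemma 6 to $\Psi(x)=\prod_{n\in\Gamma_t}\chi(\pm x_n-v)$, where $v\in\mathbb R$ and $\chi$ is a smooth function between $1_{(-\infty,0]}$ and $1_{(-\infty,1]}$. Using Lemma 7 again, we get
$$\Pr\Big\{\Big|\max_{n\in B_t}\pm U_n-\mu_t\Big|>\eta\sqrt{\log t}+4\Big\}\le2t^{-\eta^2/2}+e^{-ct}+t^{-1}.$$
This is summable over the powers of $2$. Since $\log\log n\sim\log t$ on $B_t$, the Borel–Cantelli lemma gives the theorem. $\square$

## 5. The constant in the law of the iterated logarithm

The next lemma gives bounds for $\mu_t$ in terms of the variables of Section 2. The $o(\cdot)$ terms are uniform in $n$ and $n'$, and $t$ may run through a subsequence. For the Gaussian inequalities used, see Ledoux and Talagrand (1991, Chapter 3).

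**Lemma 8.** (i) *Suppose $B_t$ is the union of $k_t$ sets, each contained in a stage, on each of which $\operatorname{Var}(H_n-H_{n'})=o(V_n+V_{n'})$. Then*
$$\mu_t\le\sqrt{2\log k_t}+o(\sqrt{\log t}).$$

(ii) *Let $\mathcal P\subset B_t$, $1\le|\mathcal P|\le t^2$. Suppose that there are sets $\Lambda_n^\circ\subset\Lambda_n$, $n\in\mathcal P$, such that*
$$\sum_{\lambda\in\Lambda_n\setminus\Lambda^\circ_n}\operatorname{Var}y_{n\lambda}=o(V_n),$$
*and such that $|\operatorname{Corr}(y_{n\lambda},y_{n'\lambda})|\le t^{-2}$ whenever $n\ne n'$ are points of $\mathcal P$ in the same stage and $\lambda\in\Lambda^\circ_n\cap\Lambda^\circ_{n'}$. Then*
$$\mu_t\ge\sqrt{2\log|\mathcal P|}-o(\sqrt{\log t}).$$

**Proof.** (i) By Proposition 1(iii) and (7), $\|G_n-G_{n'}\|_2=o(1)$ on each set. Choose a representative of each set. The expected maximum over the representatives is at most $\sqrt{2\log k_t}$. The expected maximum of the differences between the $G_n$, $n\in\Gamma_t$, and their representatives is $o(\sqrt{\log t})$. Now use Lemma 7.

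(ii) We thin $\mathcal P$ three times.

First, number the stages consecutively and keep the most populated residue class modulo $\lceil\log t\rceil$. As $I_{n'}$ is symmetric in the observations, its Hoeffding decomposition gives $\operatorname{Var}E(U_{n'}\mid X_1,\dots,X_n)\le n/n'$ for $n\le n'$ (cf. Dembo et al., 2001). Hence $EU_nU_{n'}=o(1)$ for retained points in different stages.

Second, since $0\le\log V_n\le Ct$, we can keep a proportion $c/\log t$ of the points so that $\log V_n$ varies by at most $t/\log t$ among them. For retained points in the same stage, Proposition 1(iii) and Lemma 1 then give
$$EU_nU_{n'}=\operatorname{Cov}(H_n^\circ,H_{n'}^\circ)+o(1),\qquad H_n^\circ:=V_n^{-1/2}\sum_{\lambda\in\Lambda_n^\circ}y_{n\lambda}.$$

Third, by Lemma 1 and diagonal dominance, for real numbers $a_n$ indexed by the retained points of one stage,
$$\operatorname{Var}\sum_na_nH_n^\circ\le C\sum_\lambda\operatorname{Var}\sum_{n:\lambda\in\Lambda_n^\circ}\frac{a_ny_{n\lambda}}{\sqrt{V_n}}\le2C\sum_n\frac{a_n^2}{V_n}\sum_\lambda\operatorname{Var}y_{n\lambda}\le C'\sum_na_n^2.$$
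So the rows of the covariance matrix of the $H_n^\circ$ are bounded in $\ell^2$. Each row thus has $O(\log^2t)$ entries larger than $1/\log t$. A greedy selection keeps a proportion $c/\log^2t$ of the points and avoids all such pairs.

We are left with at least $c|\mathcal P|/\log^4t$ points at which the pairwise correlations of $G$ are at most $o(1)$. The Sudakov–Fernique comparison with independent variables gives the result. $\square$

The number $D_n-1$ counts the pairs $(j,k)$ with $j<j_0$, or with $j<j_1$ and $|\beta_{jk}|>\tau_n$. So $D_n$ is nondecreasing for $n\ge3$. For the same reason, for each $\varepsilon>0$ there is an integer $K$ such that, for large $n$,
$$2^{j_0}+\#\{\text{wavelets in }\Lambda_n\text{ with }|\theta|>\varepsilon T\}\le D_{Kn}.\tag{8}$$
Define
$$d=\liminf_{n\to\infty}\frac{\log D_n}{\log n}\in[a,b],\qquad\kappa_c=\sqrt{2\|f\|_\infty(b-d)}.$$
By (8), these two numbers do not depend on $\kappa$.

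**Theorem 3.** *Under (a)–(c), $2\le L\le4$. If $\kappa<\kappa_c$ then $L=4$, and if $\kappa>\kappa_c$ then $L\le3$.*

**Proof.** *The general bounds.* Lemma 8(ii), with one point from each stage and $\Lambda_n^\circ=\Lambda_n$, gives $L\ge2$. There are at most $2e^t$ tails, so by (4), $\Theta_n(R)=o(1)$ for $R=C\sqrt t$ with $C$ large. By Lemma 3(ii), Lemma 8(i) applies with $k_t=O(t^2\log t)$. Thus $L\le4$.

In the rest of the proof let $\nu=b-\kappa^2/(2M)$.

*The case $\kappa>\kappa_c$, that is, $\nu<d$.* Choose $\varepsilon\in(0,1)$ with $b-(1-\varepsilon)^2\kappa^2/(2M)<d$, and take $K$ as in (8). The tails of the wavelets with $|\theta|\le\varepsilon T$ have total second moment at most $Ct^2n^{b-(1-\varepsilon)^2\kappa^2/(2M)}=o(D_n)$. So (4) and (8) give
$$\Theta_n(R)\le o(D_n)+Ct^2D_{Kn}e^{-R^2/(4M)}.$$
For a stage $S$ with endpoints $n_0\le n_1$, define $R_S>0$ by
$$R_S^2=4M\big(3\log t+\log(D_{Kn_1}/D_{n_0})\big).\tag{9}$$
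Then $1\le R_S\le C\sqrt t$, and $\Theta_n(R_S)=o(D_n)$ for $n\in S$.

The intervals $[n_0,Kn_1]$ have bounded overlap, and $\log D_n$ is nondecreasing and $O(t)$ on their union. Therefore $\sum_SR_S\le\sum_SR_S^2\le Ct\log t$. By Lemma 3(ii), Lemma 8(i) applies with
$$k_t\le C\sum_SR_S\sqrt t\log t\le Ct^{3/2}\log^2t.$$
Thus $L\le3$.

*The case $\kappa<\kappa_c$, that is, $\nu>d$.* Here $b>a$, so the level $j_1-1$ is thresholded for large $n$. At every Lebesgue point $x$ of $f$ we have $\int\psi^2_{j,\lfloor2^jx\rfloor}f\to f(x)$. Hence, for each $\varepsilon>0$, the proportion of the wavelets of level $j_1-1$ with $s_\lambda^2>M-\varepsilon$ is eventually bounded away from $0$. Since $w_{n\lambda}\ge\Pr\{\xi_{n\lambda}>T\}$, it follows that
$$V_n\ge cN_n\ge n^{\nu-o(1)}.$$

Take $K$ as in (8) with $\varepsilon=1/2$, and $\eta\in(0,1/2)$ with $(1-\eta)(\nu-\eta)>d$. There are arbitrarily large $n_*$ with $D_{n_*}\le n_*^{(1-\eta)(\nu-\eta)}$. By monotonicity,
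$$D_{Kn}\le n^{\nu-\eta}\qquad\text{for }n_*^{1-\eta}\le n\le n_*/K.$$
So, for infinitely many $t$, this inequality holds on a subinterval of $B_t$ of logarithmic length at least $ct$. Choose $\mathcal P$ in this subinterval with logarithmic spacings at least $t^{-1}\log^2t$ and with $|\mathcal P|\asymp t^2/\log^2t$.

Let $\Lambda_n^\circ$ consist of the wavelets with $|\theta|\le T/2$. The other indices have total variance at most $Ct^2D_{Kn}=o(V_n)$. For $\lambda\in\Lambda_n^\circ\cap\Lambda_{n'}^\circ$, the variables $y=y_{n\lambda}$ and $y'=y_{n'\lambda}$ vanish off events of probabilities $w,w'\le e^{-ct}$. With $\rho=e^{-h/2}$, the hypercontractive inequality of Nelson (1973) and Hölder's inequality give
$$E|yy'|\le\|y\|_{1+\rho}\|y'\|_{1+\rho}\le(ww')^{\frac{1-\rho}{2(1+\rho)}}\|y\|_2\|y'\|_2\le e^{-c\log^2t}\|y\|_2\|y'\|_2.$$
Also $|Ey|\le\sqrt w\,\|y\|_2$, and likewise for $y'$. Thus $|\operatorname{Corr}(y,y')|\le t^{-2}$, and Lemma 8(ii) gives $L\ge4$. $\square$

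Above $\kappa_c$, the constant depends on how often many true coefficients lie close to the threshold. Let $Q_n(R)$ be the number of wavelets in $\Lambda_n$ with $\big||\theta|-T\big|\le R$, and put
$$\mathcal E^-=\Big\{n:Q_n(1)\ge\frac{D_n}{\log n}\Big\},\qquad\mathcal E^+=\Big\{n:Q_n(\log\log n)\ge\frac{D_n}{\log^3n}\Big\}.$$
Let $k_t^\pm$ be the least number of intervals of length $t^{-1/2}$ that cover $\{\log n:n\in\mathcal E^\pm\cap B_t\}$.

**Theorem 4.** *Assume (a)–(c), $\kappa>\kappa_c$ and $D_{2n}=O(D_n)$. Then*
$$2\limsup_{t\to\infty}\frac{\log(t+k_t^-)}{\log t}\le L\le2\limsup_{t\to\infty}\frac{\log(t+k_t^+)}{\log t}.$$

**Proof.** By (9) and the doubling condition, $\Theta_n(R)=o(D_n)$ on $B_t$ for $R=C\sqrt{\log t}$ with $C$ large. Note that $R\le\log\log n<T$ for large $t$.

*Upper bound.* By Lemma 3(ii), $\mathcal E^+\cap B_t$ is covered by $O(k_t^+R\log t)$ sets of the kind required in Lemma 8(i).

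If $n\notin\mathcal E^+$, all the tails together have second moments adding up to at most $Ct^2Q_n(R)+\Theta_n(R)=o(D_n)$. The rest of $H_n$ is the sum of $\xi_{n\lambda}^2$ over the $D_n$ indices counted by $D_n$, and these index sets are nested within a stage. So, for $n,n'\notin\mathcal E^+$ in one stage, Lemma 1 gives
$$\operatorname{Var}(H_n-H_{n'})\le C(hD_n+|D_n-D_{n'}|)+o(D_n+D_{n'}).$$
This is $o(V_n+V_{n'})$ if $|\log(nD_n)-\log(n'D_{n'})|\le1/\log t$. As $\log(nD_n)$ is increasing and $O(t)$, a further $O(t\log t)$ sets cover $B_t\setminus\mathcal E^+$.

*Lower bound.* We know that $L\ge2$, so we need only consider those $t$ with $k_t^-\ge1$. If $n\in\mathcal E^-$, then (4) and Lemmas 1 and 3(i) give $V_n\ge ct^2Q_n(1)\ge ctD_n$. Let $\Lambda_n^\circ$ be the set counted by $Q_n(R)$. By (3), the other indices have total variance at most $C(D_n+\Theta_n(R))=o(V_n)$.

If $\lambda\in\Lambda^\circ_n\cap\Lambda^\circ_{n'}$, then both $|\beta_\lambda|/\tau_n$ and $|\beta_\lambda|/\tau_{n'}$ are $1+O(R/\sqrt t)$, and so $h=O(R/\sqrt t)$. Let $\mathcal P$ be a maximal subset of $\mathcal E^-\cap B_t$ with logarithmic spacings at least $t^{-1/2}\log t$. The sets $\Lambda_n^\circ$, $n\in\mathcal P$, are then disjoint, and $|\mathcal P|\ge ck_t^-/\log t$. Apply Lemma 8(ii). $\square$

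To apply this theorem, fix $r>0$ with $a<1/(2r+1)<b$, and write $x_{jk}=2^{j(r+1/2)}|\beta_{jk}|$.

**Lemma 9.** *Let $0\le\alpha\le1/2$. Suppose that, for all large $j$:*

(d) *$x_{jk}\le C$ for all but at most $C$ values of $k$;*

(e) *there is a set of at least $c2^j$ values of $k$ with $c\le x_{jk}\le C$, such that no interval of length $j^{-1/2}$ contains $x_{jk}$ for more than $C2^jj^{-\alpha}$ of them.*

*Then $d=1/(2r+1)$, and $L\ge2+2\alpha$ for $\kappa>\kappa_c$. Equality holds if in addition, for all large $j$, all but at most $C$ of the $x_{jk}$ lie in an interval of length $Cj^{\alpha-1/2}$ contained in $[c,C]$.*

**Proof.** Counting level by level gives $D_n\asymp(n/\log n)^{1/(2r+1)}$. This yields the value of $d$ and the doubling condition.

Divide $[c,C]$ into intervals of length $\eta j^{-1/2}$, with $\eta$ small and fixed. Call such an interval *heavy* if it contains $x_{jk}$ for at least $c'2^jj^{-1/2}$ of the indices in (e). If $c'$ is small enough, the heavy intervals account for at least half of these indices. So there are at least $cj^\alpha$ heavy intervals.

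For each of them choose $n$ such that $2^{j(r+1/2)}\tau_n$ lies in its middle third. Then
$$\log n=(2r+1)j\log2+\log j+O(1),\qquad j_0\le j<j_1,\qquad D_n\asymp2^j.$$
The coefficients in that interval satisfy $\big||\theta|-T\big|\le C\eta Tj^{-1/2}\le1$. Hence $Q_n(1)\ge c'2^jj^{-1/2}$, and $n\in\mathcal E^-$. For a given $j$ the chosen values of $\log n$ are at least $cj^{-1/2}$ apart, and only boundedly many $j$ contribute to any unit interval. Therefore $k_t^-\ge ct^{1+\alpha}$.

Under the additional hypothesis, let $n\in\mathcal E^+\cap B_t$. Then $Q_n(\log\log n)$ exceeds the number $O(t)$ of exceptional coefficients. So some nonexceptional $x_{jk}$, with $j\asymp t$, equals $2^{j(r+1/2)}\tau_n(1+O(t^{-1/2}\log t))$. This confines $\log n$ to $O(t)$ intervals of length $O(t^{\alpha-1/2}\log t)$. Thus $k_t^+=O(t^{1+\alpha}\log t)$. Theorem 4 now gives both assertions. $\square$

**Corollary 1.** *Assume (b) and (c). Let $\psi$ have exactly $r$ vanishing moments, and let $a<1/(2r+1)<b$. Let $f\in C^{r+1}[0,1]$ be a strictly positive density that is not a polynomial of degree less than $r$. Then*
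$$\kappa_c^2=2\|f\|_\infty\Big(b-\frac1{2r+1}\Big),$$
*and (1) holds with*
$$L=\begin{cases}4&\text{if }\kappa<\kappa_c,\\3&\text{if }\kappa>\kappa_c\text{ and }f\text{ is not a polynomial of degree }r,\\2&\text{if }\kappa>\kappa_c\text{ and }f\text{ is a polynomial of degree }r.\end{cases}$$

**Proof.** By Taylor's formula, for all but boundedly many $k$ at each level,
$$x_{jk}=\frac1{r!}\Big|f^{(r)}(k2^{-j})\int x^r\psi(x)\,dx\Big|+O(2^{-j}).$$
If $f^{(r+1)}\not\equiv0$, there is an interval on which both $f^{(r)}$ and $f^{(r+1)}$ stay away from $0$. Then (d) and (e) hold with $\alpha=1/2$. If $f^{(r)}$ is a nonzero constant, all the hypotheses of Lemma 9 hold with $\alpha=0$. Combine Lemma 9 with Theorems 2 and 3. $\square$

**Corollary 2.** *Assume (b) and (c), and let $r>0$ be any real number with $a<1/(2r+1)<b$. For $|z_{jk}|\le2$ and small $\eta>0$, let*
$$f=1+\eta\sum_{j\ge1}\sum_k2^{-j(r+1/2)}z_{jk}\psi_{jk}.$$

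(i) *If the $z_{jk}$ are independent and uniform on $[-1,1]$, then for almost every such $f$, $L=3$ for all $\kappa>\kappa_c$.*

(ii) *If $z_{jk}=1+j^{\alpha-1/2}k2^{-j}$ with $0\le\alpha\le1/2$, then $L=2+2\alpha$ for all $\kappa>\kappa_c$.*

*In particular, every number in $[2,3]$ is the constant in (1) for some density.*

**Proof.** The series converges uniformly and its terms integrate to $0$. So $f$ is a density satisfying (a) when $\eta$ is small, and $x_{jk}=\eta|z_{jk}|$. In case (ii), all the hypotheses of Lemma 9 hold by inspection.

In case (i), apply Hoeffding's inequality to the number of $k$ with $|z_{jk}|\ge1/2$, and to the number of $k$ with $|z_{jk}|$ in each cell of a grid of mesh $j^{-1/2}$. By the Borel–Cantelli lemma, (d) and (e) hold almost surely with $\alpha=1/2$. Lemma 9 and Theorem 3 give $L=3$. $\square$

**Remark.** At $\kappa=\kappa_c$, Theorems 1 and 2 hold and $2\le L\le4$, but we have not evaluated $L$. The lower bound on $f$ is used from Lemma 1 onwards, and nothing is claimed here for densities that are unbounded or that come arbitrarily close to zero.
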